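\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\hP}{\widehat P}
\newcommand{\br}{\mathbf r}
\newcommand{\sB}{\mathsf B}

\title{Near-Minimax Sample Complexity for Multi-Objective Reinforcement Learning with Nonlinear Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who lives with the outcome of a single run judges the vector return by a nonlinear utility, and this utility is often unknown when data are collected. We consider discounted Markov decision processes with $S$ states, $A$ actions, effective horizon $H$, $m$ known rewards, and a generative model. One dataset must yield an $\varepsilon$-optimal policy for the expected value of every increasing Lipschitz utility of the return. For every fixed $m\ge2$, we prove that the minimax sample complexity is
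\[
\widetilde\Theta\!\left(\frac{SAH^3}{\varepsilon^2}
\min\Bigl\{S^{1-2/m},\,(H/\varepsilon)^{m-2}\Bigr\}\right).
\]
For concave utilities and fixed $m\ge4$, the same formula holds with $m/2$ in place of $m$. Thus all utilities of two objectives, and all concave utilities of four, cost as little as one linear reward, up to logarithms. With more objectives the exponent of $S$ is fractional, and $O(\log S)$ objectives already cost as much as reward-free learning. These results follow from an entropy bound for general utility classes, which also contains the known logarithmic rate for linear preferences. The algorithm thins the return to a few random time steps and plans along a tree of utility covers, with each parent serving as a control variate. The lower bounds allow adaptive queries and history-dependent policies.
\end{abstract}

\section{Introduction}
A treatment plan is applied once to each patient, and a resource schedule must be fair on the day it is run. In such problems, a large gain on one objective in one run does not make up for a failure on another objective in a different run. Multi-objective reinforcement learning (MORL) models this by the \emph{expected scalarized return} (ESR) criterion~\cite{roijers,hayes}. The agent maximizes $\E[u(G)]$, where $G\in\R^m$ is the vector return and $u$ is the user's utility. The utility is increasing, and it is concave when the user is averse to risk or to imbalance.

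Since the utility is usually not available in advance, MORL asks for a coverage set, which contains a good policy for every admissible utility. For linear utilities, Wang~\cite{wang} recently determined what this costs. With a generative model, $\widetilde\Theta(SAH^3\varepsilon^{-2}\min\{S,\log(em)\})$ samples are necessary and sufficient, where $H=(1-\gamma)^{-1}$. The cost of supporting all linear preferences is therefore logarithmic in $m$.

That analysis uses linearity in an essential way. A linear utility is a Markov reward, so the samples drawn at one state affect the rest of the empirical value function through a single number. A nonlinear utility requires the policy to remember its accumulated return. The samples at one state then act through an entire function of that memory. Using fresh samples at each time step removes this dependence, but the usual analysis then loses a factor of $H$. The utility class is also infinite-dimensional. We address the following question.
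\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}\centering\itshape
What is the statistical cost of learning a near-optimal policy for every nonlinear utility of the vector return?
\end{minipage}}
\end{center}

\textbf{A near-minimax characterization.}
We consider utilities that are increasing Lipschitz functions of $k$ linear scalarizations of the return. The function and the scalarizations are both chosen after sampling. The case $k=m$ gives all increasing Lipschitz utilities. Set $p=k$, or $p=k/2$ if the function is required to be concave. For fixed $k$, Theorem~\ref{thm:main} gives the rate
\[
\widetilde\Theta\!\left(\frac{SAH^3}{\varepsilon^2}
\Bigl[\min\{S,\log(em)\}+\min\{S,(H/\varepsilon)^p\}^{(1-2/p)_+}\Bigr]\right)
\]
for all $\varepsilon$ up to a constant multiple of $H$. For $p\le2$, nonlinearity is free up to logarithms, and the rate is that of~\cite{wang}. For $p>2$ and fixed $m$, the high-accuracy rate is $S^{2-2/p}AH^3/\varepsilon^2$, while in large state spaces the accuracy exponent changes from $2$ to $p$. Concave utilities reach the reward-free rate $S^2AH^3/\varepsilon^2$ with $O(\log S)$ objectives. Linear utilities need $\log m$ to be of order $S$, up to logarithmic factors, to do so.

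\textbf{An algorithm for general utility classes.}
Theorem~\ref{thm:upper} bounds the sample complexity by the metric entropy of the utility class. Its proof has three new steps.
\begin{enumerate}
\item The policy records rewards only at random times. Its memory then changes $\widetilde O(kH^2/\varepsilon^2)$ times, and between changes it faces a stationary problem.
\item Most of each Bellman backup is estimated from one large batch. Only a small correction uses a separate batch in each phase. The errors of these batches accumulate like independent variables, so the entropy of the class is paid once in total and not once per phase.
\item The total Bellman error along any policy is bounded in terms of that policy's regret. This property passes from a coarse utility to its refinements, and it controls the variance of every increment in the chain.
\end{enumerate}

\textbf{Lower bounds by synchronized exits.}
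Rare exits are the usual source of the factor $H^3$. Under a nonlinear utility, however, the random exit time spreads the return along a segment and blurs one dimension of the utility class. We add waiting states and an audit lottery that make it optimal to leave at one prescribed time. This restores the full dimension without an additional objective (Theorem~\ref{thm:lower}).

\subsection{Related work}
\textbf{Utility-based MORL.}
The ESR criterion and the scenario of an unknown utility are discussed in~\cite{roijers,hayes}. Solution sets for ESR, based on stochastic dominance, are developed in~\cite{esrdom,ropke}. We are not aware of an earlier minimax rate for learning such a set.

\textbf{One nonlinear objective.}
Augmenting the state by the accumulated return is classical~\cite{bauerle}. Peng et al.~\cite{peng} give approximation algorithms for one known utility of a vector return. Sample bounds for a given utility or static risk measure of a scalar return appear in~\cite{wuxu,chavez}. Our guarantee is simultaneous over a class of utilities.

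\textbf{Many linear objectives.}
One Markov reward costs $\widetilde\Theta(SAH^3/\varepsilon^2)$ samples~\cite{azar,agarwal,zurek}. Zhou et al.~\cite{zhou} estimate values for all linear preferences with a factor $m$, and Wang~\cite{wang} learns policies with a factor $\min\{S,\log(em)\}$. In episodic models, a list of $m$ rewards costs a factor $\log m$~\cite{chenzhang}, and the class of all rewards costs a factor $S$~\cite{jin}. Table~\ref{tab:rates} compares the discounted rates.

\textbf{Return distributions.}
Rowland et al.~\cite{rowland} estimate the scalar return distribution of a fixed policy at a near-minimax rate, and Wiltzer et al.~\cite{wiltzer} study multivariate evaluation. The threshold at entropy exponent two is classical for empirical measures~\cite{dudley}. We show that it also governs optimal control.

\textbf{Techniques.}
From~\cite{wang} we take the ideas of chaining optimal-value increments and of bounding the variance of a signed difference through its Bellman drift. The latter extends the total-variance argument of~\cite{azar}. We also use control variates as in~\cite{sidford} and the absorbing-state device of~\cite{agarwal}. Composing a long geometric horizon from short ones appears in~\cite{janner}. The packing and decoding steps of our lower bound follow~\cite{jin,wang}.

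\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Utilities served & Factor multiplying $SAH^3/\varepsilon^2$ & Source\\
\midrule
One linear utility & $1$ & \cite{azar,agarwal,zurek}\\
All linear utilities & $\min\{S,\log(em)\}$ & \cite{wang}\\
\midrule
Increasing, $k\le2$; concave, $k\le4$ & $\min\{S,\log(em)\}$ & This work\\
All increasing, fixed $m\ge2$ & $\min\{S^{1-2/m},(H/\varepsilon)^{m-2}\}$ & This work\\
All concave, fixed $m\ge4$ & $\min\{S^{1-4/m},(H/\varepsilon)^{m/2-2}\}$ & This work\\
Either class, $m\ge130+16\log S$ & $S$ & This work\\
\bottomrule
\end{tabular}
\caption{Minimax rates with a generative model, up to logarithms in $S,A,H,\varepsilon^{-1}$. All utilities are increasing and $1$-Lipschitz.}
\label{tab:rates}
\end{table}

\section{Problem formulation}
\subsection{Model and utility classes}
The MDP has state set $\mathcal S$ of size $S$, $A$ actions, a known discount factor $\gamma\in[0,1)$, and an unknown stationary kernel $P$. The vector reward $\br(s,a)\in[0,1]^m$ is deterministic and known. Write $H\triangleq(1-\gamma)^{-1}$. The normalized return is
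\[
G\triangleq(1-\gamma)\sum_{t\ge0}\gamma^t\br(s_t,a_t),
\qquad
G\in\mathcal G\triangleq\operatorname{conv}\bigl(\{0\}\cup\{\br(s,a)\}_{s,a}\bigr).
\]
All norms are supremum norms, and ``increasing'' means coordinatewise nondecreasing.

A \emph{utility of order $k$} is a function $u(g)=\phi(Wg)$. Here $W$ is a $k\times m$ matrix whose rows lie in the probability simplex $\Delta_m$, and $\phi:[0,1]^k\to\R$ is $1$-Lipschitz with $\phi(0)=0$. In particular, $|u|\le1$. We study two classes, each with an exponent $p$:
\[
\cU_k^{\rm inc}:\ \phi\text{ increasing},\ p\triangleq k;
\qquad
\cU_k^{\rm conc}:\ \phi\text{ increasing and concave},\ p\triangleq k/2.
\]
Policies may depend on the history and on private randomness. Define
\[
U_u^\pi(s)\triangleq H\,\E_s^\pi[u(G)],\qquad U_u^*(s)\triangleq\sup_\pi U_u^\pi(s).
\]
Both classes contain the linear utilities $u(g)=\langle w,g\rangle$, $w\in\Delta_m$. For these, $U_u^\pi$ is the ordinary discounted value.

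\subsection{Simulator access and the simultaneous guarantee}
A query at $(s,a)$ returns an independent draw from $P(\cdot\mid s,a)$, and queries may be chosen adaptively. After sampling, the learner outputs a rule $u\mapsto\widehat\pi_u$ that makes no further queries. For a class $\cU$, we require
\begin{equation}\label{eq:goal}
\Prob\Bigl(U_u^*(s)-U_u^{\widehat\pi_u}(s)\le\varepsilon
\ \text{ for all }u\in\cU,\ s\in\mathcal S\Bigr)\ge1-\delta.
\end{equation}
Let $N^*(\cU)$ be the smallest query budget that achieves \eqref{eq:goal} with $\delta=1/4$ for every kernel and every reward table. Throughout,
\[
\alpha\triangleq\varepsilon/H,\qquad L\triangleq\log(eSAH^2/\varepsilon).
\]
The constants $c,C$ are universal, and $c_k,C_k$ depend only on $k$. Their values may change from line to line.

\subsection{Standard facts}
\textbf{Concentration.}
Let $\widehat q$ be the empirical distribution of $n$ draws from a distribution $q$ on $\mathcal S$. Call $f\in\R^S$ \emph{$t$-concentrated} if
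\begin{equation}\label{eq:bern}
|(\widehat q-q)f|\le\sqrt{2t\operatorname{Var}_q(f)}+2t\|f\|.
\end{equation}
By Bernstein's inequality, a fixed $f$ is $(\xi/n)$-concentrated with probability at least $1-2e^{-\xi}$. Every $f$ is $t$-concentrated for $t\ge1$. If $f$ is within $h$ of a $t$-concentrated vector, then $f$ satisfies \eqref{eq:bern} with an extra $6h$ on the right. Indeed, we may assume $t\le1$, and then the three terms change by at most $2h$, $\sqrt2h$, and $2h$.

\textbf{Covers.}
For $0<\eta\le1$, the functions $\phi$ in either class have an $\eta$-cover of logarithmic size at most $C_k\eta^{-p}$. This is due to Kolmogorov and Tikhomirov~\cite{kt} for Lipschitz functions and to Bronshtein~\cite{bron} for concave Lipschitz functions. By Maurey's sampling argument~\cite[Section~4.1]{wang}, the reward tables $\langle w,\br\rangle$, $w\in\Delta_m$, have an $\eta$-cover by at most $m^{\lceil\log(4SA)/(2\eta^2)\rceil}$ such tables.

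\textbf{The linear lower bound.}
For $S\ge3$, $A\ge2$, $H\ge2$, and $\varepsilon\le H/4096$, Theorem~3.1 of~\cite{wang} implies that every class containing the linear utilities satisfies
\begin{equation}\label{eq:linear}
N^*(\cU)\ge c\,\frac{SAH^3}{\varepsilon^2}\,\frac{\min\{S,\log(em)\}}{1+\log\log(e^eA)}.
\end{equation}
That theorem allows adaptive queries and history-dependent policies.

\section{Main result: near-minimax sample complexity}
\begin{theorem}[Near-minimax characterization]\label{thm:main}
Let $S\ge3$, $A\ge2$, $H\ge2$, $1\le k\le m$, and $0<\varepsilon\le2^{-16}H$. Let $\cU$ be $\cU_k^{\rm inc}$ or $\cU_k^{\rm conc}$, with exponent $p$, and set
\[
\kappa\triangleq\min\{S,\log(em)\}+\min\{S,(H/\varepsilon)^p\}^{(1-2/p)_+}.
\]
\begin{enumerate}
\item[(i)] We have
\[
c_k\frac{SAH^3}{\varepsilon^2}\,\frac{\kappa}{L^2}
\ \le\ N^*(\cU)\ \le\
C_k\frac{SAH^3}{\varepsilon^2}\,\kappa L^7.
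\]
\item[(ii)] If $k\ge130+16\log S$, then, with universal constants,
\[
c\,\frac{S^2AH^3}{\varepsilon^2L^2}\ \le\ N^*(\cU)\ \le\ C\,\frac{S^2AH^3}{\varepsilon^2}L^6.
\]
\end{enumerate}
\end{theorem}

For example, at high accuracy all increasing utilities of three objectives cost $\widetilde\Theta(S^{4/3}AH^3/\varepsilon^2)$ samples. All concave utilities of five objectives cost $\widetilde\Theta(S^{6/5}AH^3/\varepsilon^2)$. Only simulator queries are counted.

\textbf{Algorithm.}
The learner samples all state--action pairs equally often and splits the samples into batches. It arranges covers of $\cU$ in a tree and computes a value function at each node from the value function of its parent. It answers a query with the greedy policy of a nearby leaf.

\textbf{Proof structure.}
Section~\ref{sec:upper} proves an upper bound for any class of utilities of order $k$. Section~\ref{sec:lower} proves a lower bound for families that interpolate prescribed values at $d$ points. Section~\ref{sec:assemble} evaluates both bounds. In each of them, $d$ degrees of freedom at scale $\eta$ cost a factor $\eta^2\min\{S,d\}$.

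\section{The entropy upper bound}\label{sec:upper}
Let $\cU$ be any class of utilities of order $k$. Let $\operatorname{Ent}(\eta)$ be the logarithm of the smallest size of a subset of $\cU$ that is an $\eta$-cover of $\cU$ in the supremum norm on $\mathcal G$. Define
\[
\Gamma\triangleq\sup_{\alpha/16\le\eta\le1}\eta^2\min\{S,\operatorname{Ent}(\eta)\},
\qquad L_\delta\triangleq L+\log(1/\delta).
\]

\begin{theorem}[Entropy upper bound]\label{thm:upper}
For $0<\varepsilon\le H$ and $0<\delta<1$, there is a learner that satisfies \eqref{eq:goal} with at most
\[
C\,\frac{SAH^3}{\varepsilon^2}\bigl(\min\{S,k^2\}+\Gamma\bigr)L_\delta^6
\]
nonadaptive queries. On the same event, it estimates every $U_u^*(s)$ within $\varepsilon/2$.
\end{theorem}

The proof uses the parameters
\begin{gather*}
J\triangleq\lceil\log_2(8/\alpha)\rceil,\qquad \eta_j\triangleq2^{-j},\qquad
\nu\triangleq\min\Bigl\{1,\frac{2^{10}k}{H\alpha^2}\Bigr\},\qquad
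\beta\triangleq1-\frac1{\nu H},\\
K\triangleq\lceil\nu H\log(32/\alpha)\rceil,\qquad T\triangleq K/\nu,\qquad
c_0\triangleq2^{-10},\qquad h\triangleq\frac{c_0\eta_J}{6JT}.
\end{gather*}
Note that $\alpha/16<\eta_J\le\alpha/8$ and $\nu(1-\beta)=1-\gamma$. Since $\nu H\ge1$, we also have $1\le T\le CHL$ and $K\le CkL/\alpha^2$.

\subsection{Thinning the return}
After each action, the agent flips a private coin with success probability $\nu$. On success, it appends the current state--action pair to a list $z$, which we call the \emph{record}. For $z=(z_0,\ldots,z_{l-1})$, set
\[
\chi_W(z)\triangleq\sum_{i<l}\bigl\lfloor(1-\beta)\beta^iW\br(z_i)\bigr\rfloor\in[0,1]^k,
\]
where $\lfloor\cdot\rfloor$ rounds each coordinate down to a multiple of $\alpha/(32K)$. The \emph{thinned problem} for $u=\phi(W\cdot)$ stops when the record has length $K$, and pays $\widetilde u(z)\triangleq\phi(\chi_W(z))$. The vector $\sum_{i<K}(1-\beta)\beta^i\br(z_i)$ lies in $\mathcal G$, and the total rounding error is at most $\alpha/32$. Hence any two utilities of order $k$ satisfy
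\begin{equation}\label{eq:tilde}
\|\widetilde u-\widetilde v\|\le\sup_{\mathcal G}|u-v|+\alpha/16.
\end{equation}

\begin{lemma}[Thinning]\label{lem:thin}
Let $z$ be the record of length $K$. Every policy, including one that observes the past coins, satisfies $\E|u(G)-\widetilde u(z)|\le\alpha/8$.
\end{lemma}
\begin{proof}
Continue flipping coins forever. Let $B_t$ be the coin at time $t$, let $N_t\triangleq\sum_{t'<t}B_{t'}$, and let $y_t\triangleq W\br(s_t,a_t)$. Put
\[
Y\triangleq\sum_{t\ge0}B_t(1-\beta)\beta^{N_t}y_t.
\]
Rounding and truncation give $\|Y-\chi_W(z)\|\le\alpha/32+\beta^K\le\alpha/16$. If $\nu=1$, then $Y=WG$ and the claim follows. Otherwise, write
\[
Y-WG=\sum_t(B_t-\nu)(1-\beta)\beta^{N_t}y_t+(1-\gamma)\sum_t(\beta^{N_t}-\gamma^t)y_t.
\]
Since $N_t$ is binomial, $\E\beta^{N_t}=\gamma^t$ and $\sum_t\E\beta^{2N_t}=1/(\nu(1-\beta^2))$.

The first sum is a martingale, because $B_t$ is independent of $(N_t,y_t)$ and of the past. Each of its $k$ coordinates has second moment at most $\nu(1-\beta)^2\sum_t\E\beta^{2N_t}\le1-\beta$. Its expected norm is therefore at most $\sqrt{k(1-\beta)}$. For the second sum,
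\[
(1-\gamma)\sum_t\E(\beta^{N_t}-\gamma^t)^2=\frac1{1+\beta}-\frac1{1+\gamma}\le1-\beta,
\]
so its expected norm is at most $\sqrt{1-\beta}$ by Cauchy--Schwarz. Thus $\E\|Y-WG\|\le2\sqrt{k/(\nu H)}=\alpha/16$. The Lipschitz property of $\phi$ completes the proof.
\end{proof}

The thinned problem is a finite MDP on augmented states $x=(s,z)$. We call $|z|$ the \emph{phase}; states in phase $K$ are terminal. For a function $f$ of augmented states, a nonterminal $x=(s,z)$, and an action $a$, define $f_{x,a}\in\R^S$ by
\[
f_{x,a}(s')\triangleq(1-\nu)f(s',z)+\nu f\bigl(s',z\oplus(s,a)\bigr),
\]
where $\oplus$ appends a pair. For a kernel $P'$ on the original MDP, write
\begin{gather*}
P'f(x,a)\triangleq\sum_{s'}P'(s'\mid s,a)f_{x,a}(s'),\qquad
\sigma^2(f)(x,a)\triangleq\operatorname{Var}_{P(\cdot\mid s,a)}(f_{x,a}),\\
\sB(t,f)\triangleq\sqrt{2t}\,\sigma(f)+2t\|f\|.
\end{gather*}
Let $V_u^*$ be the optimal value of the thinned problem. Every policy terminates in expected time at most $T$, so a deterministic stationary policy on augmented states attains $V_u^*$ at every state.

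\subsection{Finite utility covers and the algorithm}
Let $\cN_0$ consist of the zero utility. For $1\le j\le J$, let $\cN_j\subseteq\cU$ be a smallest $\eta_j$-cover, and fix a representation $(\phi,W)$ of each element. We regard elements at different levels as different nodes. Give each $u_j\in\cN_j$ a parent $u_{j-1}\in\cN_{j-1}$ within distance $\eta_{j-1}$. Its ancestors $u_0,\ldots,u_{j-1}$ satisfy $\sup_{\mathcal G}|u_i-u_j|\le2\eta_i$. By \eqref{eq:tilde},
\begin{equation}\label{eq:tree}
\|\widetilde u_j-\widetilde u_{j-1}\|\le3\eta_j,\qquad
\|\widetilde u_j-\widetilde u_i\|\le3\eta_i\quad(i<j).
\end{equation}

Call level $j$ \emph{saturated} if $\log|\cN_j|>S$ or $k^2>S$. Let $\cF$ be an $h$-net of $[-7T,7T]$ of smallest size. Define
\[
M\triangleq(K+1)(32K/\alpha+1)^{kJ},\qquad
\Lambda\triangleq\log\frac{4J^2SAM|\cF|}{\delta},
\]
\[
\Lambda_j\triangleq
\begin{cases}
\log(4J^2SA/\delta)+S\log|\cF|,&\text{if level $j$ is saturated},\\
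\Lambda+\log|\cN_j|,&\text{otherwise}.
\end{cases}
\]
The batch sizes are
\[
n\triangleq\Bigl\lceil\max_{1\le i\le J}\frac{TJ^2\eta_i^2\Lambda_i}{c_0^2\eta_J^2}\Bigr\rceil,
\qquad
n_j'\triangleq\Bigl\lceil\frac{5K\Lambda+2\log|\cN_j|}{\nu c_0^2}\Bigr\rceil.
\]
With $t_i\triangleq\Lambda_i/n$, this choice gives
\begin{equation}\label{eq:budget}
\sqrt{Tt_i}\le\frac{c_0\eta_J}{J\eta_i}\le c_0.
\end{equation}

\textbf{Sampling at stage $j$.}
Draw $n$ fresh samples at each pair and form the empirical kernel $\hP_j$. If level $j$ is not saturated, also form independent empirical kernels $\hP_{j,0},\ldots,\hP_{j,K-1}$, each from $n_j'$ fresh samples per pair. If it is saturated, set $\hP_{j,l}\triangleq\hP_j$ for all $l$.

\textbf{Planning at stage $j$.}
The root has $V=0$ and $Q=0$. For $u\in\cN_j$ with parent $v$, set $V_u\triangleq\widetilde u$ on terminal states. For $x$ in phase $l<K$, require
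\begin{equation}\label{eq:alg}
Q_u(x,a)=\hP_jV_v(x,a)+\hP_{j,l}(V_u-V_v)(x,a),\qquad
V_u(x)=\max_aQ_u(x,a).
\end{equation}
Given the values on longer records, this is a Bellman equation for $V_u(\cdot,z)\in\R^S$ with discount $1-\nu$. It has a unique solution, so \eqref{eq:alg} defines $V_u$ by backward induction on the phase.

For a node $u_j$, abbreviate $V_i\triangleq V_{u_i}$ and $D_i\triangleq V_i-V_{i-1}$ along its ancestors. Its Bellman error in phase $l$ is
\begin{equation}\label{eq:error}
e_{u_j}\triangleq Q_{u_j}-PV_{u_j}
=\sum_{i=1}^{j-1}(\hP_j-P)D_i+(\hP_{j,l}-P)D_j.
\end{equation}

Let $W_i$ be the matrix of $u_i$. Call $(|z|,\chi_{W_1}(z),\ldots,\chi_{W_j}(z))$ the \emph{signature} of $z$ at $u_j$. There are at most $M$ signatures. The signature of $z\oplus(s,a)$ is determined by that of $z$ and by $(s,a)$. By induction in \eqref{eq:alg}, both $V_j(\cdot,z)$ and $D_j(\cdot,z)$ depend on $z$ only through its signature.

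\subsection{Uniform concentration of the Bellman errors}
\begin{lemma}\label{lem:conc}
Condition on the stages before $j$, and suppose that all their value functions are bounded by $2$ in absolute value. With probability at least $1-\delta/J$, the following holds for every $u_j\in\cN_j$. There are numbers $t_0',\ldots,t'_{K-1}\ge0$ with $\sum_lt_l'\le\nu c_0^2$ such that, at every $(x,a)$ in every phase $l<K$,
\begin{equation}\label{eq:conc}
|e_{u_j}|\le\sum_{i=1}^{j-1}\sB(t_i,D_i)+\sB(t_l',D_j)+6Jh.
\end{equation}
\end{lemma}
The numbers $t_l'$ depend on the node and on the data. A utility may fit the noise of a few phases very well, but it cannot do so in all phases.

\begin{proof}
By \eqref{eq:alg}, $V_j$ is the optimal value of a problem with kernels $\hP_{j,l}$, terminal payoff $\widetilde u_j$, and running reward $(\hP_j-\hP_{j,l})V_{j-1}\in[-4,4]$. Hence $\|V_j\|\le5T$, and $\|D_i\|\le7T$ for all $i\le j$.

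\textbf{The large batch.}
Let $i<j$ be an unsaturated level. The vectors $(D_i)_{x,a}$ are fixed by the conditioning. They are indexed by a node of $\cN_i$, a signature, and a pair $(s,a)$, so there are at most $|\cN_i|MSA$ of them. With probability at least $1-\delta/(2J^2)$, each is $t_i$-concentrated in its row of $\hP_j$.

Let $i\le j$ be a saturated level. With the same probability, every vector in $\cF^S$ is $t_i$-concentrated in every row of $\hP_j$. Each $(D_i)_{x,a}$ is within $h$ of such a vector.

Outside an event of probability $\delta/(2J)$, we therefore have
\[
|(\hP_j-P)D_i|\le\sB(t_i,D_i)+6h
\]
for all $i<j$, and also for $i=j$ if level $j$ is saturated. In that case take $t'_l\triangleq t_j$. Then $\sum_lt_l'=\nu Tt_j\le\nu c_0^2$ by \eqref{eq:budget}, and the lemma follows from \eqref{eq:error}.

\textbf{One small batch.}
Now suppose that level $j$ is not saturated, and fix $u_j$. Let $\mathcal B_l$ be generated by the earlier stages, by $\hP_j$, and by the kernels $\hP_{j,l'}$ with $l'>l$. The values of $V_j$ in phases after $l$ are $\mathcal B_l$-measurable.

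Fix $x=(s,z)$ in phase $l$, an action $a$, and $y\in\cF$. Let $V^y\in\R^S$ take the value $y$ at $s$ and solve \eqref{eq:alg} for the record $z$ at all other states. By contraction, $V^y$ is unique and
\[
\|V^y-V_j(\cdot,z)\|\le|y-V_j(s,z)|.
\]
It does not depend on the rows of $\hP_{j,l}$ at $s$. Replace $V_j(\cdot,z)$ by $V^y$ in the definition of $(D_j)_{x,a}$, and call the result a \emph{proxy}. Given $\mathcal B_l$ and the rows of $\hP_{j,l}$ outside $s$, the proxy is fixed and independent of the samples at $(s,a)$. Records with equal signatures have equal proxies, so phase $l$ has at most $MSA|\cF|$ of them.

Let $\xi_l\ge0$ be the smallest number such that every proxy of phase $l$ is $(\xi_l/n_j')$-concentrated in its row of $\hP_{j,l}$. A union bound gives $\Prob(\xi_l>\Lambda+\lambda\mid\mathcal B_l)\le e^{-\lambda}$ for $\lambda\ge0$. Hence
\begin{equation}\label{eq:mgf}
\E\bigl[e^{(\xi_l-\Lambda)/2}\bigm|\mathcal B_l\bigr]\le2.
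\end{equation}
Each $(D_j)_{x,a}$ is within $h$ of one of its proxies. With $t_l'\triangleq\xi_l/n_j'$, it follows that $|(\hP_{j,l}-P)D_j|\le\sB(t_l',D_j)+6h$ throughout phase $l$.

\textbf{All small batches together.}
For $l'>l$, the variable $\xi_{l'}$ is $\mathcal B_l$-measurable. Iterating \eqref{eq:mgf} gives $\E\exp(\sum_l(\xi_l-\Lambda)/2)\le2^K$. Apply Markov's inequality, and only now take a union bound over $\cN_j$. With probability at least $1-\delta/(2J)$, every node satisfies
\[
\sum_l\xi_l\le K(\Lambda+2\log2)+2\log\frac{2J|\cN_j|}\delta
\le5K\Lambda+2\log|\cN_j|\le\nu c_0^2n_j'.
\]
Together with \eqref{eq:error}, this proves the lemma.
\end{proof}

\subsection{A variance bound and a regret-weighted certificate}
In this subsection the data are fixed. Consider a deterministic stationary policy $\pi$ on augmented states, started at $x$ and run in the true model until its termination time $\tau$. Define
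\[
\Sigma[g]\triangleq\E\sum_{t<\tau}g(x_t,a_t),\qquad
R_u\triangleq V_u^*(x)-\E\,\widetilde u(z_\tau)\ge0.
\]
Both quantities depend on $(\pi,x)$. The expected time spent in each phase is at most $1/\nu$. Moreover,
\begin{equation}\label{eq:tele}
\Sigma[f-Pf]=f(x)-\E f(x_\tau).
\end{equation}

\begin{lemma}\label{lem:var}
Let $t\ge0$ be a function of the phase with $\Sigma[t]\le\rho^2$, where $0\le\rho\le1/4$. Then every $f$ satisfies
\[
\Sigma[\sB(t,f)]\le2\rho\bigl(\|f\|+\Sigma[|f-Pf|]\bigr).
\]
\end{lemma}
\begin{proof}
Jensen's inequality, applied to the coin, gives
\[
\sigma^2(f)\le P(f^2)-(Pf)^2\le P(f^2)-f^2+2\|f\|\,|f-Pf|.
\]
By \eqref{eq:tele} applied to $f^2$,
\[
\Sigma[\sigma^2(f)]\le\|f\|^2+2\|f\|\,\Sigma[|f-Pf|]\le\bigl(\|f\|+\Sigma[|f-Pf|]\bigr)^2.
\]
Cauchy--Schwarz gives $\Sigma[\sB(t,f)]\le\sqrt2\rho\,\Sigma[\sigma^2(f)]^{1/2}+2\rho^2\|f\|$. Finally, $\sqrt2\rho+2\rho^2\le2\rho$.
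\end{proof}

Call a node $u$ \emph{$\eta$-certified} if
\begin{equation}\label{eq:cert}
\Sigma[|e_u|]\le\tfrac12(\eta+R_u)\qquad\text{for all }(\pi,x).
\end{equation}
This permits large errors along policies that are poor for $u$. It still constrains the policies that are good for descendants of $u$, as the induction requires.

\begin{lemma}\label{lem:cert}
If $u$ is $\eta$-certified, then
\begin{enumerate}
\item[(a)] $\|V_u-V_u^*\|\le\eta/2$;
\item[(b)] a policy that is greedy for $Q_u$ has $R_u\le2\eta$ from every state;
\item[(c)] $\Sigma[|V_u-PV_u|]\le2(\eta+R_u)$ for all $(\pi,x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $V_u-PV_u=g+e_u$, where $g\triangleq V_u-Q_u\ge0$. By \eqref{eq:tele},
\[
V_u(x)-V_u^*(x)+R_u=\Sigma[g]+\Sigma[e_u].
\]
An optimal policy has $R_u=0$, which gives $V_u(x)-V_u^*(x)\ge-\eta/2$. A greedy policy has $\Sigma[g]=0$, which gives $V_u(x)-V_u^*(x)+R_u/2\le\eta/2$. These two inequalities prove (a) and (b). For an arbitrary policy, the identity and (a) give
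\[
\Sigma[g]+\Sigma[|e_u|]\le\eta/2+R_u+2\Sigma[|e_u|]\le2(\eta+R_u).\qedhere
\]
\end{proof}

\subsection{Chaining the certificates}
\begin{lemma}\label{lem:induct}
Suppose that each ancestor $u_i$ of $u_j$ is $\eta_i$-certified, and that the conclusion of Lemma~\ref{lem:conc} holds at $u_j$. Then $u_j$ is $\eta_j$-certified.
\end{lemma}
\begin{proof}
There are finitely many pairs $(\pi,x)$, so there is a smallest $\eta\ge\eta_j$ for which $u_j$ is $\eta$-certified. Fix $(\pi,x)$ and write $R\triangleq R_{u_j}$.

For $i<j$, \eqref{eq:tree} gives $R_{u_i}\le R+6\eta_i$. Lemma~\ref{lem:cert}(c) then gives
\[
\Sigma[|V_i-PV_i|]\le14\eta_i+2R\quad(i<j),\qquad
\Sigma[|V_j-PV_j|]\le2\eta+2R.
\]
Also by \eqref{eq:tree}, $\|V_{u_i}^*-V_{u_{i-1}}^*\|\le3\eta_i$. With Lemma~\ref{lem:cert}(a), this yields $\|D_i\|\le5\eta_i$ for $i<j$, and $\|D_j\|\le5\eta$. Since $\eta_{i-1}=2\eta_i$,
\begin{align*}
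\|D_i\|+\Sigma[|D_i-PD_i|]&\le47\eta_i+4R\qquad(1\le i<j),\\
\|D_j\|+\Sigma[|D_j-PD_j|]&\le35\eta+4R.
\end{align*}
Now apply $\Sigma$ to \eqref{eq:conc}. We have $\Sigma[t_i]\le Tt_i$, and the phase-dependent numbers satisfy $\Sigma[t']\le\nu^{-1}\sum_lt_l'\le c_0^2$. Lemma~\ref{lem:var} and \eqref{eq:budget} give
\begin{align*}
\Sigma[|e_{u_j}|]
&\le\sum_{i=1}^{j-1}\frac{2c_0\eta_J}{J\eta_i}(47\eta_i+4R)+2c_0(35\eta+4R)+6JhT\\
&\le165c_0\eta+16c_0R\ \le\ \tfrac12(\eta/2+R).
\end{align*}
Thus $u_j$ is $\max\{\eta/2,\eta_j\}$-certified. Minimality forces $\eta=\eta_j$.
\end{proof}

\subsection{Policy comparison and completion of the proof}
The root has zero Bellman error, so it is $\eta_0$-certified. An $\eta_i$-certified node has $\|V_u\|\le2$ by Lemma~\ref{lem:cert}(a). We may therefore apply Lemmas~\ref{lem:conc} and~\ref{lem:induct} for $j=1,\ldots,J$ in turn. With probability at least $1-\delta$, every node of $\cN_J$ is $\eta_J$-certified.

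Given $u\in\cU$, choose $v\in\cN_J$ within distance $\eta_J$. The policy $\widehat\pi_u$ flips the coins, keeps the record, and acts greedily for $Q_v$. Once the record is full, it acts arbitrarily. Lemma~\ref{lem:thin} applies both to this policy and to every competitor. Together with Lemma~\ref{lem:cert}(b), it gives
\[
\frac{U_u^*(s)-U_u^{\widehat\pi_u}(s)}H\le2\eta_J+\frac{2\alpha}8+2\eta_J\le\alpha
\qquad\text{for all }s.
\]
Similarly, $|V_v(s,\varnothing)-U_u^*(s)/H|\le\eta_J/2+\alpha/8+\eta_J\le\alpha/2$.

It remains to count queries. Both $J$ and $\log|\cF|$ are at most $CL_\delta$. If $k^2>S$, every level is saturated and $\Lambda_i\le CSL_\delta$. The total is then $SAJn\le CS^2AH\alpha^{-2}L_\delta^5$.

If $k^2\le S$, then $\Lambda\le CkL_\delta^2$, and every level has $\eta_i^2\Lambda_i\le C(kL_\delta^2+\Gamma L_\delta)$. An unsaturated level has $\log|\cN_j|\le\Gamma/\eta_J^2$. Therefore
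\[
n\le\frac{CHL_\delta^3}{\alpha^2}(kL_\delta^2+\Gamma L_\delta),\qquad
Kn_j'\le CT(K\Lambda+\log|\cN_j|)\le\frac{CHL_\delta}{\alpha^2}(k^2L_\delta^3+\Gamma).
\]
Summing over $J$ stages and $SA$ pairs, and using $H/\alpha^2=H^3/\varepsilon^2$, proves Theorem~\ref{thm:upper}.\qed

\section{Lower bounds}\label{sec:lower}
Let $H\ge2$ and $2\le k\le m$. We use only the first $k$ reward coordinates, and $W$ selects them. Let $\mathbf e_1,\mathbf e_2\in\R^k$ be the first two basis vectors. Set
\[
t_*\triangleq\lceil H\rceil,\qquad \lambda_*\triangleq\gamma^{t_*}.
\]
For $H\ge2$, we have $\lambda_*\ge\gamma^{H+1}\ge1/8$ and $\gamma^{t_*-1}\le\gamma^{H-1}\le1/2$. Given $g_1,\ldots,g_d\in[0,1]^k$, write
\[
\bar g_j\triangleq(1-\lambda_*)\mathbf e_1+\lambda_*g_j.
\]
A \emph{$(d,\eta)$-interpolating family} consists of such points and of increasing $1$-Lipschitz functions $\psi_\zeta:[0,1]^k\to\R$, indexed by $\zeta\in\{-1,0,1\}^d$, such that
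\[
|\psi_0(\bar g_j)|\le1,\qquad\psi_\zeta(\bar g_j)=\psi_0(\bar g_j)+\eta\zeta_j\qquad(j\in[d]).
\]

\begin{theorem}[Lower bound from interpolation]\label{thm:lower}
Let $A\ge2$ and let $d$ be even. Suppose that a $(d,\eta)$-interpolating family exists, and that
\[
S\ge4d+2,\qquad 2^{10}\alpha\le\eta\le1,\qquad d\eta^2\ge2^{20}\log(8A).
\]
Then
\[
N^*(\cU_k^{\rm inc})\ge2^{-33}\,\frac{SAH^3}{\varepsilon^2}\,d\eta^2.
\]
If every $\psi_\zeta$ is concave, the same bound holds for $\cU_k^{\rm conc}$.
\end{theorem}

\begin{proof}
\textbf{Constructing the dynamics.}
There are $d$ waiting states $y_j$, $d$ absorbing states $y_j'$, and one absorbing audit state. The remaining states, at least $S/2$ in number, are decision states $x_i$. Rewards do not depend on the action. They equal $\mathbf e_1$ at decision and waiting states, $g_j$ at $y_j'$, and $\mathbf e_2$ at the audit state.

At $x_i$, each action $a$ stays at $x_i$ with probability $\gamma$. Otherwise it exits, and the exit leads to $y_j$ with probability
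\[
q_{i,a}(j)\triangleq\frac{1+\omega\,\theta_{i,a}(j)}d,\qquad
\omega\triangleq\frac{2^{10}\alpha}\eta\le1.
\]
The sign vectors $\theta_{i,a}\in\{\pm1\}^d$ sum to zero and are the only unknowns. At $y_j$, one action \emph{departs}: it leads to the audit state with probability $3/4$ and to $y_j'$ with probability $1/4$. All other actions stay at $y_j$.

\textbf{Synchronizing the departure time.}
Let $\varphi(g)\triangleq\min\{g^{(1)}-1+\lambda_*,\ g^{(2)}-\lambda_*\}$, where $g^{(1)},g^{(2)}$ are the first two coordinates. We query the utilities
\[
\phi_\zeta\triangleq\tfrac12\varphi+\tfrac18\psi_\zeta.
\]
They are increasing and $1$-Lipschitz, and they are concave if $\psi_\zeta$ is. Subtracting $\phi_\zeta(0)$ places them in the class and changes no policy loss.

Suppose that the agent departs from $y_j$ and first occupies an absorbing state at time $t'$. Put $\lambda\triangleq\gamma^{t'}$, with $\lambda\triangleq0$ if it never departs. Its expected utility is
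\[
F_j(\lambda)=\tfrac34\phi_\zeta\bigl((1-\lambda)\mathbf e_1+\lambda\mathbf e_2\bigr)
+\tfrac14\phi_\zeta\bigl((1-\lambda)\mathbf e_1+\lambda g_j\bigr).
\]
In the audit branch, $\varphi$ contributes exactly $-\frac38|\lambda-\lambda_*|$. The other terms together are $\frac14$-Lipschitz in $\lambda$. Hence $F_j$ is maximized at $\lambda_*$, for every $j$ and $\zeta$. At that point,
\[
F_j(\lambda_*)=b_\zeta^0+b_j+\frac{\eta\zeta_j}{32},\qquad
b_j\triangleq\tfrac14\phi_0(\bar g_j)\in[-1,1],
\]
where the audit term $b_\zeta^0$ does not depend on $j$.

\textbf{Bounding the loss of a policy.}
Fix a policy started at $x_i$. Let $\mu_t(a)$ be its probability of choosing $a$ at time $t$, given that it has not yet exited. All actions have the same exit probability, so $\mu_t$ does not depend on the unknown vectors.

After an exit at step $t$, the agent can choose any $t'\ge t+2$. Let $F_{j,t}$ be the largest value of $F_j$ that is then available. The expected utility of the policy is at most
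\[
\sum_{t\ge0}(1-\gamma)\gamma^t\sum_a\mu_t(a)\sum_jq_{i,a}(j)F_{j,t}.
\]
The optimal expected utility is the same expression with the average over $a$ replaced by a maximum. For $t\le t_*-2$, we have $F_{j,t}=F_j(\lambda_*)$. These steps have total weight $1-\gamma^{t_*-1}\ge1/2$, and all later steps contribute nonnegatively to the loss.

Let $\mu$ be the average of $\mu_0,\ldots,\mu_{t_*-2}$ with weights proportional to $\gamma^t$. Since $\omega\eta/32=32\alpha$, the loss divided by $H$ is at least
\begin{equation}\label{eq:loss}
16\alpha\sum_a\mu(a)\Bigl(\max_{a'}v(\theta_{i,a'})-v(\theta_{i,a})\Bigr),
\qquad
v(\theta)\triangleq\frac{\langle\theta,\zeta\rangle}d+\frac{32\langle\theta,b\rangle}{\eta d}.
\end{equation}

\textbf{Choosing the codebooks.}
Draw $\theta$ uniformly among the sign vectors with $\theta(2j)=-\theta(2j-1)$ for all $j\le d/2$. Then $\langle\theta,b\rangle$ has mean zero and variance at most $2d$. Since $d\eta^2\ge2^{20}$, Chebyshev's inequality gives $|\langle\theta,b\rangle|\le\eta d/512$ with probability at least $1/2$. For a fixed $\theta'$ of the same form, Hoeffding's inequality gives
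\[
\Prob\bigl(|\langle\theta,\theta'\rangle|>d/16\bigr)\le2e^{-d/1024}.
\]
Greedy selection thus yields at least $e^{d/1024}/4$ vectors with
\[
|\langle\theta,b\rangle|\le\eta d/512,\qquad
|\langle\theta,\theta'\rangle|\le d/16\quad(\theta\ne\theta').
\]
Because $d\ge2048\log(8A)$, these vectors contain $A$ disjoint codebooks $\mathcal C_a$, each of size at least $e^{d/2048}$. Let the vectors $\theta_{i,a}$ be independent, with $\theta_{i,a}$ uniform on $\mathcal C_a$.

\textbf{Recovering the codewords.}
Fix $(i,a)$ and distinct $\theta,\theta'\in\mathcal C_a$. Query $\zeta=(\theta-\theta')/2$. Then
\[
v(\theta)\ge13/32,\qquad v(\theta')\le-13/32,
\]
and $|v|\le1/8$ on all other codebooks. If $\theta_{i,a}=\theta$, then \eqref{eq:loss} is at least $4\alpha(1-\mu(a))$, so an $\varepsilon$-optimal policy has $\mu(a)\ge3/4$. If $\theta_{i,a}=\theta'$, then \eqref{eq:loss} is at least $4\alpha\mu(a)$, so such a policy has $\mu(a)\le1/4$.

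On the event in \eqref{eq:goal}, the true codeword is therefore the only $\theta\in\mathcal C_a$ whose queries against all $\theta'\ne\theta$ give $\mu(a)>1/2$. The weights $\mu$ are functions of the learner's output alone. Hence the output determines all codewords with probability at least $3/4$.

\textbf{Counting simulator observations.}
Compare each model with the model whose exit distributions are all uniform. One query has relative entropy at most $(1-\gamma)\omega^2$, by the $\chi^2$ bound. By the chain rule, $N$ adaptive queries reveal at most $N\omega^2/H$ nats about the codewords. There are at least $SA/2$ unknown rows, so Fano's inequality gives
\[
\frac{N\omega^2}H\ge\frac34\cdot\frac{SA}2\cdot\frac d{2048}-\log2\ge2^{-13}SAd.
\]
Substituting $\omega=2^{10}\varepsilon/(H\eta)$ proves the theorem.
\end{proof}

\section{Assembling the minimax rate}\label{sec:assemble}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
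Write $S_{\rm eff}\triangleq\min\{S,\alpha^{-p}\}$.

\textbf{Upper bounds.}
Cover $\phi$ at scale $\eta/2$, and cover the reward table of each row of $W$ at scale $\eta/2$. This gives
\[
\operatorname{Ent}(\eta)\le C_k\eta^{-p}+C_k\eta^{-2}L\log(em).
\]
The second term contributes at most $C_kL\min\{S,\log(em)\}$ to $\Gamma$. For $p\le2$, the first term contributes at most $C_k$. For $p>2$ and $\eta\ge\alpha/16$, we have
\[
\eta^2\min\{S,\eta^{-p}\}\le\eta^2S^{1-2/p}(\eta^{-p})^{2/p}=S^{1-2/p},
\qquad
\eta^{2-p}\le(16/\alpha)^{p-2}.
\]
The first term then contributes at most $C_kS_{\rm eff}^{1-2/p}$. Hence $\Gamma\le C_kL\kappa$, and Theorem~\ref{thm:upper} gives the upper bound in (i). The upper bound in (ii) follows from $\Gamma\le S$.

\textbf{Lower bound in (i).}
The first term of $\kappa$ is covered by \eqref{eq:linear}. So is the second, within the stated factor $L^2$, unless $p>2$ and $S_{\rm eff}^{1-2/p}\ge C_k\log(8A)$ for a large constant $C_k$. Assume that both conditions hold.

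For an even integer $\ell$, let $g_1,\ldots,g_d$ enumerate $\{1/\ell,2/\ell,\ldots,1\}^k$, so that $d=\ell^k$. The points $\bar g_j$ are at mutual distance at least $\rho\triangleq1/(8\ell)$. Fix a smooth function $\Omega$ supported in $(-1/2,1/2)^k$ with $\Omega(0)=1$. Define
\[
\psi_\zeta(g)\triangleq\frac1k\sum_{i=1}^k\Bigl(\frac{g^{(i)}}2-\frac{(g^{(i)})^2}8\Bigr)
+\eta\sum_{j=1}^d\zeta_j\,\Omega\Bigl(\frac{g-\bar g_j}\rho\Bigr),
\qquad\eta\triangleq c_k\rho^{k/p}.
\]
The first term has partial derivatives in $[1/(4k),1/(2k)]$ and Hessian $-I/(4k)$. The bumps have disjoint supports. Their contribution has first derivatives of order $\eta/\rho$ and second derivatives of order $\eta/\rho^2$. For small $c_k$, every $\psi_\zeta$ is therefore increasing and $1$-Lipschitz, and it is concave when $p=k/2$. We obtain a $(d,\eta)$-interpolating family in which $\eta$ is a constant multiple of $d^{-1/p}$.

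Take the largest even $\ell$ with $4d+2\le S$ and $\eta\ge2^{10}\alpha$. Since $S_{\rm eff}$ is large, such an $\ell$ exists and $d\ge c_kS_{\rm eff}$. Hence
\[
d\eta^2\ge c_kS_{\rm eff}^{1-2/p}\ge2^{20}\log(8A).
\]
Theorem~\ref{thm:lower} gives the second term of $\kappa$.

\textbf{Lower bound in (ii).}
If $S\le C\log(8A)$, use \eqref{eq:linear}. Otherwise let $d$ be the largest even integer with $4d+2\le S$. Put $k'\triangleq2\lfloor k/2\rfloor\ge\max\{128,16\log d\}$.

For even $k'\ge128$, there are at least $e^{k'/16}$ vectors in $\{0,1\}^{k'}$ that have $k'/2$ ones each and mutual Hamming distance at least $k'/4$~\cite[Lemma~6.2]{wang}. Choose $d$ of them as $g_1,\ldots,g_d$, and put $w_j\triangleq2(\mathbf 1-g_j)/k'\in\Delta_{k'}$. If $k$ is odd, pad all these vectors with a zero. For $j'\ne j$,
\[
\langle w_j,\bar g_{j'}-\bar g_j\rangle\ge\lambda_*/4\ge1/32.
\]
With $\eta\triangleq1/64$, the functions
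\[
\psi_\zeta(g)\triangleq\min_j\bigl\{\langle w_j,g-\bar g_j\rangle+\eta\zeta_j\bigr\}
\]
are increasing, concave, and $1$-Lipschitz, and they satisfy $\psi_\zeta(\bar g_j)=\eta\zeta_j$. Since $\alpha\le2^{-16}$, Theorem~\ref{thm:lower} applies and gives $N^*(\cU)\ge cS^2AH^3/\varepsilon^2$.
\end{proof}

\section{Discussion}
For the classes studied here, the cost of an unknown utility is the largest value of $\eta^2\min\{S,\operatorname{Ent}(\eta)\}$ over scales above $\varepsilon/H$, up to logarithms. Linear preferences have entropy of order $\eta^{-2}\log m$, so they lie at the boundary between the two regimes. Beyond that boundary, the finest scale that $S$ states can represent dominates, and this produces the fractional power of $S$. The horizon enters only through the single-reward factor $H^3/\varepsilon^2$ and the relative accuracy $\varepsilon/H$.

Because the learner also estimates all optimal values, the same dataset serves every objective of the form $\sup_{u\in\cU}\{U_u^\pi(s)-\mathrm{pen}(u)\}$ with a finite optimum. Choose $u$ to maximize the estimated value minus the penalty, to within $\varepsilon$. Then $\widehat\pi_u$ is $3\varepsilon$-optimal. After rescaling by its level, the conditional value at risk of any linear scalarization has this form~\cite{cvar} with $k=1$.

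Several questions remain. We have not optimized the logarithmic factors, and the bounds do not match for orders $k$ that grow more slowly than $\log S$. We assume deterministic known rewards and a simulator. We also do not bound the computational cost of constructing the covers.

\end{document}
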